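\documentclass[11pt,a4paper]{article}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\bar{x}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Aumann's theorem on the $\beta$-core for strategies that remember only the average payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
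\maketitle

{\bf Abstract : }
We consider an arbitrary finite $N$-player game that is repeated infinitely often and evaluated by the lower limit of expected average payoffs. The players use randomized memory strategies in the sense of Smale: they know the current average payoff vector, but neither past actions nor the date. We prove that the payoffs of the strong equilibria in such strategies that attract the averages from every initial condition are exactly the $\beta$-core payoffs. The strategies are highly discontinuous, and at points that cannot occur in the actual game their definition uses the axiom of choice. We then let the players choose different targets and treat the limit of the averages as the payoff in a new game. If the payoff set has dimension at least two and every player can change the payoff vector, the new games that can arise are exactly the pointwise limits of finite games. Finally, piecewise constant strategies suffice when one mixed profile punishes all coalitions and gives every player less than the target. They do not suffice in general: on an open set of three-player games, some $\beta$-core payoff requires a strategy that is discontinuous at every point of an open set.

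\section{Introduction}

By a classical theorem of R. Aumann \cite{aumann59}, \cite{aumann61}, the strong equilibrium payoffs of an undiscounted repeated game form the $\beta$-core of the stage game. His players watch the whole history, find out who has deviated, and punish that coalition. S. Smale \cite{smale} proposed a much smaller memory. His players know only the average $\bx_t$ of the past payoff vectors. It lies in the convex hull $\fS$ of the payoffs and evolves by
\begin{equation}\label{dyn}
\bx_{t+1}=\frac{t\bx_t+u(a_t)}{t+1},
\end{equation}
where $a_t$ is the action profile chosen at the state $\bx_t$.

S. Plaskacz and J. Zwierzchowska \cite{pz} joined the two approaches in the prisoner's dilemma. To each $\beta$-core payoff $v$, except the two end points, they assigned memory strategies that form an equilibrium and drive $\bx_t$ to $v$ from every initial point. They also proved that $\bx_t$ converges when the players aim at different points, so that the limit defines a new game. This leads to two questions. Does Aumann's theorem hold in memory strategies for every finite game? Which new games can be obtained when the targets differ?

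The difficulty is that different coalitions may need incompatible punishments, while the average payoff does not tell who has deviated. We allow the players to randomize, we evaluate a play by the lower limit of expected averages, and we answer both questions. Call an equilibrium \emph{stable} if it is an equilibrium from every initial condition and the averages always converge to the same point. Theorem \ref{thAumann} states that in every finite game
\[
\{\mbox{payoffs of stable strong equilibria in memory strategies}\}\;=\;\beta\mbox{-core}.
\]
There is no assumption on the number of players, on symmetry or on genericity. The theorem holds both with Aumann's correlated punishments and with independent ones, each time for the corresponding $\beta$-core. It also gives the perfect folk theorem in memory strategies.

Suppose next that player $i$ chooses a label $m_i$, for instance a point of the $\beta$-core, from a compact metric space, and that his strategy depends on his own label only. Assume that $\dim\fS\geq2$ and that every player can change the payoff vector. Theorem \ref{thNew} states that one can have
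\[
\bx_t\xrightarrow[t\to\infty]{}g(m_1,\ldots,m_N)\qquad\mbox{for all labels and all initial conditions}
\]
if and only if $g$ is a pointwise limit of step maps, that is, of payoff functions of finite games. For two players we also determine exactly which maps $g$ are compatible with equilibrium at equal targets (Corollary \ref{corNew}).

The proofs rest on an arithmetic fact: the denominator of the average payoff is a rough clock. Deviators can make this clock show a wrong date, but over a short period they can do so at one point of $\fS$ only. The resulting strategies are very discontinuous. They are explicit at all rational combinations of payoff vectors, and hence after all histories of the actual game. At the remaining points we use the axiom of choice, and we claim no measurability in the state. Section \ref{secRegular} shows when discontinuity is needed. If a single mixed profile punishes all coalitions and gives every player less than $v$, then piecewise constant strategies suffice (Theorem \ref{thCommon}). This covers the strictly individually rational $\beta$-core payoffs of all two-player games. On an open set of three-player games, however, one such payoff forces a strategy to be discontinuous at every point of an open set (Theorem \ref{thWild}). The same example shows that the lower limit cannot be replaced by the upper limit.

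To our knowledge, earlier equilibrium results for Smale's strategies concern dilemma games. The closest one is due to T. Kufel, Plaskacz and Zwierzchowska \cite{kpz}, who constructed a strong $\varepsilon$-equilibrium for Banach limit payoffs in a class of three-player games. Dilemmas on networks were treated in \cite{bbh}. Convergence under different linear strategies was proved by E. Akin \cite{akin} for two players and in \cite{apz} for the symmetric $n$-person dilemma. For strategies with full memory, A. Rubinstein \cite{rubinstein} showed that perfection does not reduce the set of strong equilibrium payoffs under the limit of means, and T. Tomala \cite{tomala} studied Nash equilibria when the whole sequence of payoff vectors is observed. We borrow three ideas: steering an average is due to D. Blackwell \cite{blackwell}, finite punishments of growing length go back to Aumann and L. Shapley \cite{as}, and storing information in the play itself is familiar from folk theorems with bounded recall \cite{bcs}.

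\section{Smale's memory strategies in repeated $N$-player games}

Let $\cN=\{1,\ldots,N\}$, $N\geq 2$, be the set of players, $A_i$ the finite set of actions of player $i$, and $u:A=\prod_iA_i\to\R^N$ the payoff function, extended linearly to distributions on $A$. We put $A^K=\prod_{i\in K}A_i$ and $\fS=\conv u(A)$, and we fix a bound $D>0$ for the diameter of $\fS$. The closed Euclidean ball is denoted by $B(z,r)$.

We treat two models of randomization together. A \emph{lottery} is a random number, uniform on $[0,1]$, drawn afresh at each stage and independent of everything else. In the \emph{independent model} each player has a private lottery. In the \emph{correlated model}, which corresponds to Aumann's setting, each nonempty coalition has a lottery seen by its members only. Let $C^K$ be the set of product distributions on $A^K$ in the first model and the set of all distributions on $A^K$ in the second. In both models a coalition $K$ can play any $c\in C^K$ using lotteries hidden from the other players.

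A \emph{memory strategy} of player $i$ assigns to each $x\in\fS$ a Borel map from his current lotteries to $A_i$. In the independent model it amounts to a mixed action for each $x$. As in \cite{pz}, no regularity in $x$ is required. For a profile $s$ of memory strategies, $f^s(x)$ denotes the expected payoff vector at the state $x$. An \emph{initial condition} is a date $t_0\geq1$ with a point $\bx_{t_0}\in\fS$. The averages then follow (\ref{dyn}). Only finitely many states are possible at each date, so the random trajectory is well defined. We denote by $\cF_t$ the $\sigma$-field of everything that precedes the lotteries used to choose $a_t$.

Deviations are not restricted to memory strategies. A deviating coalition $K$ chooses its joint action knowing the date, the whole past, the current lotteries seen by its members, and an additional lottery of its own.

\begin{Definition}
A profile of memory strategies is a stable strong equilibrium with payoff $v$ if, for every initial condition,
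\begin{enumerate}
\item $\bx_t\to v$ almost surely when nobody deviates;
\item no nonempty coalition $K$ has a deviation with $\liminf_{t\to\infty}\E\,\bx^i_t>v_i$ for all $i\in K$.
\end{enumerate}
If the second condition is required only for $|K|=1$, we speak of a stable Nash equilibrium.
\end{Definition}

Every nonempty history yields an initial condition, so such an equilibrium is perfect. By Fatou's lemma it is also an equilibrium for the payoffs $\E\liminf_t\bx^i_t$.

For a nonempty coalition $K$ and $c\in C^{\cN\setminus K}$ put
\[
U_K(c)=\conv\{u(a^K,c):\;a^K\in A^K\}.
\]
For $K=\cN$ the distribution $c$ is trivial and $U_K(c)=\fS$. The \emph{$\beta$-core} $\cB$ is the set of $v\in\fS$ such that for every nonempty $K$ there is $c\in C^{\cN\setminus K}$ for which no $y\in U_K(c)$ satisfies $y_i>v_i$ for all $i\in K$. By the separation theorem, the last property means that there is a probability vector $q\in\R^N$ supported on $K$ with
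\begin{equation}\label{hold}
\langle q,y\rangle\leq\langle q,v\rangle\qquad\mbox{for all }y\in U_K(c).
\end{equation}
We then say that \emph{$(c,q)$ holds $K$ to $v$}. Since $c$ and $q$ range over compact sets, $\cB$ is compact. The payoff $v$ is \emph{individually rational} if each single player can be held to $v$, that is, if $v_i\geq\min_{c\in C^{\cN\setminus\{i\}}}\max_{a_i}u_i(a_i,c)$ for all $i$. It is \emph{strictly} so if all these inequalities are strict.

\section{Properties of the random trajectories of average payoffs}

We first define the date that the players read from a state.

\begin{Lemma}\label{lemClock}
There is a function $\tau:\fS\to(0,\infty)$ with the following property. Call a stage $t$ regular if $\tau(\bx_t)\geq t^{1/4}$, and irregular otherwise. For every initial condition there is $t_1\geq t_0$ such that, whatever actions are played,
\begin{enumerate}
\item $\tau(\bx_t)\leq t^2$ for $t\geq t_1$;
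\item if $t_1\leq t\leq t'\leq t+t^{1/4}$ and both $t$ and $t'$ are irregular, then $\bx_t=\bx_{t'}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\Lambda$ be the additive group generated by $u(A)$ and let $\mathbb{Q}\Lambda$ be its span over $\mathbb{Q}$. By (\ref{dyn}),
\begin{equation}\label{coset}
t\bx_t-t_0\bx_{t_0}\in\Lambda .
\end{equation}
So a trajectory lies either inside $\mathbb{Q}\Lambda$ or outside it.

For $x\in\mathbb{Q}\Lambda$ let $\tau(x)$ be the least positive integer $n$ with $nx\in\Lambda$. If $\bx_{t_0}\in\mathbb{Q}\Lambda$, then (\ref{coset}) gives $\tau(\bx_t)\leq t\,\tau(\bx_{t_0})$, and the first claim follows. The group $\Lambda$ is finitely generated and torsion free. Hence it has a basis, which is also a basis of $\mathbb{Q}\Lambda$ over $\mathbb{Q}$. Let $\|x\|$ be the largest absolute value of a coordinate of $x$ in this basis. By (\ref{dyn}), $\|\bx_t\|\leq H:=\max\{\|\bx_{t_0}\|,\max_a\|u(a)\|\}$. For $t,t'$ as in the second claim we get $\|\bx_{t'}-\bx_t\|\leq2Ht^{-3/4}$. If the two points were distinct, we would also have
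\[
\|\bx_{t'}-\bx_t\|\geq\frac1{\tau(\bx_t)\tau(\bx_{t'})}\geq(2t^2)^{-1/4},
\]
which is impossible for large $t$.

To define $\tau$ elsewhere, choose a nonzero vector $e$ in every one-dimensional subspace of the $\mathbb{Q}$-vector space $\R^N/\mathbb{Q}\Lambda$. If the class of $x\notin\mathbb{Q}\Lambda$ is $re$ with $r\in\mathbb{Q}$, put $\tau(x)=1/|r|$. Then (\ref{coset}) gives $\tau(\bx_t)=t\,\tau(\bx_{t_0})/t_0$. So the first claim holds and all large stages are regular.
\end{proof}

A \emph{test function with constant $L$} is a function $V:\fS\to\R$ together with a map $\xi:\fS\to\R^N$ such that $|\xi|\leq L$ and
\[
V(y)\leq V(x)+\langle\xi(x),y-x\rangle+L|y-x|^2\qquad(x,y\in\fS).
\]
It is Lipschitz with constant $L(1+D)$. A quadratic function with its gradient is an example. Another is $V=\dist(\cdot,W)^2$ for a nonempty closed set $W\subset\fS$, with $\xi(x)=2(x-y(x))$, where $y(x)$ is any point of $W$ nearest to $x$. Here $L=\max\{1,2D\}$ works for all $W$. Put
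\[
d_t=\langle\xi(\bx_t),u(a_t)-\bx_t\rangle .
\]
Given $\gamma>0$ and $\varepsilon\in(0,1)$, we consider the following condition at a stage $t$:
\begin{equation}\label{H}
\PP(d_t\leq-\gamma\mid\cF_t)\geq\varepsilon,\qquad\mbox{and}\qquad \E(d_t\mid\cF_t)\leq-\gamma\;\mbox{ if $t$ is regular.}
\end{equation}
The next lemma shows that irregular stages cannot stop the descent of $V$. It applies to any random choice of actions.

\begin{Lemma}\label{lemDescent}
Given $L,\gamma,\varepsilon$ there is $\kappa>0$, and for each $\eta>0$ there is $n_*$, with the following property. Let $V$ be a test function with constant $L$, let $X\subset\fS$, and let $\max\{n_*,t_1\}\leq n<n'$. Suppose that (\ref{H}) holds whenever $n\leq t<n'$ and $\dist(\bx_t,X)\leq\eta$. Then, with probability at least $1-\eta$,
\[
V(\bx_t)\leq V(\bx_s)-\kappa\log(t/s)+\eta
\]
for all $n\leq s\leq t\leq n'$ such that $\bx_s,\ldots,\bx_t\in X$.
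\end{Lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $L,\gamma,\varepsilon,D$. Starting from $n$, divide time into consecutive windows $[t,t+h)$ with $h=\lfloor t^{1/4}\rfloor$. Consider a window with $t+h\leq n'$ and $\bx_t\in X$. If $n_*$ is large, (\ref{H}) holds throughout this window. We have $|d_s|\leq LD$ and $V(\bx_{s+1})-V(\bx_s)\leq d_s/(s+1)+LD^2/s^2$. Therefore
\begin{equation}\label{window}
t\,\big(V(\bx_{r'})-V(\bx_r)\big)\leq\sum_{s=r}^{r'-1}d_s+O(t^{-1/2})\qquad(t\leq r\leq r'\leq t+h).
\end{equation}
Put $e_s=d_s-\E(d_s\mid\cF_s)$. Let $\sigma$ and $\sigma'$ be the first and the last irregular stage in the window, with $\sigma=\sigma'=t+h$ if there is none. Note that $\sigma$ is a stopping time.

We claim that $\sigma'=\sigma$ with probability bounded from below. Fix an integer $k\geq1$ such that
\[
\sum_{j\geq1}\exp\Big(-\frac{\gamma^2(k+j-1)^2}{8L^2D^2j}\Big)\leq\frac12 .
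\]
On $\{\sigma<t+h\}$ consider the event that $d_s\leq-\gamma$ at all stages of the window lying in $[\sigma,\sigma+k)$, and that
\[
e_{\sigma+k}+\cdots+e_{\sigma+k+j-1}\leq\gamma(k+j-1)\qquad\mbox{for all }j\geq1 .
\]
By the first part of (\ref{H}) and Azuma's inequality, its probability given $\cF_\sigma$ is at least $\varepsilon^k/2$. Suppose that it occurs and that the window has a second irregular stage $r$. The stages strictly between $\sigma$ and $r$ are regular, so $d_\sigma+\cdots+d_{r-1}\leq-\gamma$. For large $n_*$, (\ref{window}) gives $V(\bx_r)<V(\bx_\sigma)$, whereas $\bx_r=\bx_\sigma$ by Lemma \ref{lemClock}. This contradiction shows that $\PP(\sigma'=\sigma\mid\cF_t)\geq\varepsilon^k/2$.

In every case $\bx_\sigma=\bx_{\sigma'}$, so the loop from $\sigma$ to $\sigma'$ does not change $V$. Apply (\ref{window}) from $t$ to $\sigma$ and from $\sigma'$ to $t+h$. All stages in these two sums are regular, except possibly $\sigma'$. Hence $\Delta:=V(\bx_{t+h})-V(\bx_t)$ satisfies
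\[
t\Delta\leq-\gamma\,\big(h-(\sigma'-\sigma)\big)+3\max_{t\leq r<t+h}|e_t+\cdots+e_r|+O(1).
\]
By Doob's inequality the maximum has conditional expectation $O(\sqrt h)$. With $\kappa=\gamma\varepsilon^k/4$ and $n_*$ large we obtain
\begin{equation}\label{drift}
\E(\Delta\mid\cF_t)\leq-\kappa\frac ht\leq-\kappa\log\frac{t+h}t .
\end{equation}

Now consider all windows. The variables $\Delta-\E(\Delta\mid\cF_t)$ are martingale differences of size $O(t^{-3/4})$, so their total variance is $O(n^{-1/2})$. By Kolmogorov's inequality, for large $n_*$ all their partial sums are at most $\eta/4$ in absolute value with probability at least $1-\eta$. On this event, let $s\leq t$ be as in the statement and add (\ref{drift}) over the windows with both ends in $[s,t]$. At most two pieces of windows remain, and they change $V$ and the logarithm of the date by $O(n^{-3/4})$. This gives the assertion.
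\end{proof}

\begin{Corollary}\label{corLevels}
Given $L,\gamma,\varepsilon,\eta$ there are $n_*$ and $\Gamma$ with the following property. Let $V$ be a test function with constant $L$, let $\alpha+\eta\leq\alpha'\leq\infty$, and let $\max\{n_*,t_1\}\leq n<n'$. Suppose that (\ref{H}) holds whenever $n\leq t<n'$ and $\alpha-\eta\leq V(\bx_t)\leq\alpha'+\eta$. Then, with probability at least $1-\eta$, both of the following hold:
\begin{enumerate}
\item if $n\leq s\leq t\leq n'$ and $V(\bx_s)\leq\alpha$, then $V(\bx_t)\leq\alpha+\eta$;
\item if $n'\geq\Gamma n$ and $V(\bx_t)\leq\alpha'$ for all $t\in[n,n']$, then $V(\bx_{n'})\leq\alpha+\eta$.
\end{enumerate}
\end{Corollary}

\begin{proof}
Apply Lemma \ref{lemDescent} to $X=\{\alpha\leq V\leq\alpha'\}$, with $\eta/(2+L(1+D))$ in place of $\eta$. Enlarge $n_*$ so that one stage changes $V$ by at most $\eta/4$. If the first claim fails, take the first $t>s$ with $V(\bx_t)>\alpha+\eta$ and the last $r<t$ with $V(\bx_r)\leq\alpha$. The states strictly between them lie in $X$, so $V(\bx_t)\leq\alpha+\eta/4+\eta/2+\eta/4$, a contradiction. If $\kappa\log\Gamma>LD(1+D)+\eta$ and $n'\geq\Gamma n$, the trajectory cannot stay in $X$ throughout $[n,n']$. Thus the second claim follows from the first.
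\end{proof}

We shall use two forms of Blackwell's condition \cite{blackwell}.

\begin{Definition}
Let $R$ be a profile of memory strategies.
\begin{enumerate}
\item A well with centre $z\in\fS$ is a function $V(x)=\langle x-z,x-z\rangle_V$, where $\langle\cdot,\cdot\rangle_V$ is a scalar product on $\R^N$. It is a well of $R$ if
\[
\langle x-z,f^R(x)-z\rangle_V\leq0\qquad\mbox{for all $x\in\fS$ with $V(x)\leq1$.}
\]
\item Let $W\subset\fS$ be nonempty and closed, and let $K\neq\cN$ be a coalition, possibly empty. The profile $R$ approaches $W$ against $K$ if, at every $x\notin W$, the players outside $K$ use only lotteries hidden from $K$, and the distribution $c(x)$ of their actions satisfies
\[
\langle x-y(x),u(a^K,c(x))-y(x)\rangle\leq0\qquad\mbox{for all }a^K\in A^K,
\]
where $y(x)$ is some point of $W$ nearest to $x$. For $K=\emptyset$ we read $u(a^K,c(x))$ as $f^R(x)$.
\end{enumerate}
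\end{Definition}

The main result of this section says that one profile of memory strategies can carry out a whole sequence of profiles, one after another.

\begin{Proposition}\label{propSplice}
Let $\cV_1,\cV_2,\ldots$ be finite nonempty families of wells. There are radii $r_k\to0$, dates $T_1<T_2<\ldots$, and a splicing operation, which turns any sequence of memory strategies of a player into one memory strategy of that player, with the following properties. Let $s$ be obtained by splicing profiles $R_1,R_2,\ldots$ player by player, and fix an initial condition.
\begin{enumerate}[(a)]
\item Suppose that $R_k$ approaches $W_k$ against $K$ for all $k$ in a set $J$, and that the players outside $K$ follow $s$. Then, whatever $K$ does, almost surely $\dist(\bx_{T_k},W_k)\leq r_k$ for all large $k\in J$.
\item If all players follow $s$, then almost surely the following holds for all large $k$. Let $V'\in\cV_{k-1}$ be a well of $R_{k-1}$ with centre $z'$, and let $V\in\cV_k$ be a well of $R_k$ with centre $z$. If $|\bx_{T_{k-1}}-z'|\leq r_{k-1}$ and $V(z')<1$, then
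\[
V(\bx_t)\leq1\quad\mbox{for }T_{k-1}\leq t\leq T_k,\qquad\mbox{and}\qquad|\bx_{T_k}-z|\leq r_k .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
\emph{Choice of constants.} Let $Z_k$ be the set of centres of the wells in $\cV_k$. For $k\geq2$ choose $\mu_k\in(0,1/5)$ and $\delta_k>0$ so that for all $V\in\cV_k$ and $z'\in Z_{k-1}$ we have, on the ball $B(z',\delta_k)$,
\begin{equation}\label{shell}
V<1-4\mu_k\;\mbox{ if }V(z')<1,\qquad V>1-\mu_k\;\mbox{ if }V(z')\geq1 .
\end{equation}
For $k\geq1$ choose successively positive numbers $\theta_k<1/4$, $r_k<1/k$ and $\lambda_k<r_k^2/4$ so that every $V\in\cV_k$, with centre $z$, satisfies
\begin{equation}\label{nest}
\{V\leq2\lambda_k\}\subset B(z,r_k)\subset\{V\leq\theta_k\}\subset\{V\leq3\theta_k\}\subset B(z,\delta_{k+1}).
\end{equation}
For $k\geq2$ let $L_k$ be a common test function constant for the wells in $\cV_{k-1}\cup\cV_k$ and for the squared distances. Put
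\[
\gamma_k=\frac12\min\{\theta_{k-1},\lambda_k\},\qquad
\eta_k=\min\Big\{\mu_k,\;\gamma_k,\;\frac{2^{-k}}{1+|\cV_{k-1}|+2|\cV_k|}\Big\}.
\]
Choose a decreasing sequence $(\varepsilon_p)_{p\geq3}$ in $(0,1)$ with $2NL_kD\varepsilon_{2k-1}\leq\gamma_k$. Let $n_*(k)$ and $\Gamma_k$ be given by Corollary \ref{corLevels} for the constants $L_k$, $\gamma_k$, $\varepsilon_{2k+1}^N/|A|$, $\eta_k$. Finally choose positive integers $(n_p)_{p\geq3}$ such that
\[
n_{p+1}>n_p^8,\qquad n_{2k}\geq n_*(k),\qquad n_{2k+2}\geq\Gamma_k\,n_{2k+1}^8,
\]
and put $T_k=n_{2k+2}$. None of these choices depends on the profiles $R_k$.

\emph{The operation.} The \emph{phase} of a state $x$ is the largest $p\geq3$ with $n_p^2\leq\tau(x)$, and it is $3$ if there is no such $p$. In phase $2k+1$ a player is instructed to follow $R_k$. In phase $2k$ he is instructed to follow $R_{k-1}$ if $\dist(x,Z_{k-1})\leq\delta_k$, and $R_k$ otherwise. In phase $p$ he obeys with probability $1-\varepsilon_p$ and otherwise plays a uniformly random action. For this purpose he splits his private lottery into independent ones.

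Let $p\geq4$ and $t_1\leq n_p\leq t<n_{p+1}$. By Lemma \ref{lemClock} the phase of $\bx_t$ is at most $p$. If $t$ is regular, the phase is $p-1$ or $p$. If $t$ is regular and $t\geq n_p^8$, the phase is $p$.

\emph{Verification.} Let $n_{2k}\geq t_1$. We apply Corollary \ref{corLevels}, with $\eta=\eta_k$, in the following cases. The first three concern (b) and the last concerns (a).
\[
\begin{array}{c|l|c|c|c}
 &\mbox{test function}&[n,n']&\alpha&\alpha'\\ \hline
1&\mbox{a well of $R_{k-1}$ in }\cV_{k-1}&[n_{2k},n_{2k+1}]&\theta_{k-1}&2\theta_{k-1}\\
2&\mbox{a well of $R_k$ in }\cV_k&[n_{2k+1},n_{2k+2}]&1-3\mu_k&1-2\mu_k\\
3&\mbox{a well of $R_k$ in }\cV_k&[n_{2k+1}^8,n_{2k+2}]&\lambda_k&1-2\mu_k\\
4&\dist(\cdot,W_k)^2,\;k\in J&[n_{2k+1}^8,n_{2k+2}]&\lambda_k&\infty
\end{array}
\]
Let $R$ stand for $R_{k-1}$ in case 1 and for $R_k$ in the other cases. Consider a stage $t\in[n,n')$ at which the test function $V$ lies between $\alpha-\eta_k$ and $\alpha'+\eta_k$. Then $V(\bx_t)\geq\gamma_k$, and in cases 1--3 also $V(\bx_t)\leq1$. If the conforming players used $R$, the mean of $d_t$ would be at most $-2V(\bx_t)\leq-2\gamma_k$ for every action of the deviators, if there are any. In particular, for each such action some joint action of the conforming players gives $d_t\leq-\gamma_k$. Under $s$ it has probability at least $\varepsilon_{2k+1}^N/|A|$. This is the first part of (\ref{H}).

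If $t$ is regular, then the instruction is indeed $R$. This follows from (\ref{nest}) in case 1, from (\ref{shell}) in case 2, and from the phase being $2k+1$ in cases 3 and 4. Disobedience changes the mean of $d_t$ by at most $2NL_kD\varepsilon_{2k-1}\leq\gamma_k$. This is the second part of (\ref{H}).

For a given $k$ the exceptional events have total probability at most $2^{-k}$. By the Borel--Cantelli lemma, almost surely none occurs for large $k$. Case 4 then gives $\dist(\bx_{T_k},W_k)^2\leq2\lambda_k\leq r_k^2$, which is (a). In the situation of (b), case 1 and (\ref{nest}) keep the trajectory in $B(z',\delta_k)$ from $T_{k-1}=n_{2k}$ to $n_{2k+1}$. On this ball $V<1-4\mu_k$. Case 2 gives $V(\bx_t)\leq1-2\mu_k$ up to $T_k$, and case 3 gives $V(\bx_{T_k})\leq2\lambda_k$. By (\ref{nest}), $|\bx_{T_k}-z|\leq r_k$.
\end{proof}

\section{Strategies associated to the $\beta$-core}

We say that the players \emph{aim at} $z\in\fS$ at the state $x$ if they play the first profile $a\in A$, in a fixed order, that minimizes $\langle x-z,u(a)\rangle$. Since $z\in\conv u(A)$, this profile satisfies $\langle x-z,u(a)-z\rangle\leq0$. The scalar product is the Euclidean one unless another is specified.

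Fix a sequence of pairs $(K_l,c_l)$, with $\emptyset\neq K_l\neq\cN$ and $c_l\in C^{\cN\setminus K_l}$, such that for every pair $(K,c)$ of this kind there is a subsequence along which $K_l=K$ and $c_l\to c$. In the \emph{$l$-th punishment} the players outside $K_l$ play $c_l$ with lotteries hidden from $K_l$, and the members of $K_l$ play fixed actions.

\begin{Theorem}\label{thAumann}
Consider any finite game and either model of randomization. For every $v\in\fS$ there is a profile $s^v$ of memory strategies such that, for every initial condition,
\begin{enumerate}
\item $\bx_t\to v$ almost surely when nobody deviates;
\item if $(c,q)$ holds a coalition $K$ to $v$, then $\liminf_t\langle q,\E\,\bx_t\rangle\leq\langle q,v\rangle$ under every deviation of $K$.
\end{enumerate}
The payoffs of stable strong equilibria are exactly the points of the $\beta$-core. The payoffs of stable Nash equilibria are exactly the individually rational points of $\fS$.
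\end{Theorem}

\begin{proof}
Let $\cV_k$ consist of the single well $k^2|x-v|^2$. For odd $k$ let $R_k$ aim at $v$ everywhere. For $k=2l$ let $R_k$ aim at $v$ on $B(v,1/k)$ and use the $l$-th punishment elsewhere. Let $s^v$ be the spliced profile.

The element of $\cV_k$ is a well of $R_k$ for every $k$, and for odd $k$ the profile $R_k$ approaches $\{v\}$ against $\emptyset$. By Proposition \ref{propSplice}(a), almost surely $|\bx_{T_k}-v|\leq r_k$ for all large odd $k$. By (b) and induction, $|\bx_t-v|\leq1/k$ on $[T_{k-1},T_k]$ for all large $k$. This proves the first claim.

The second claim is trivial for $K=\cN$. For other $K$ take a subsequence with $K_l=K$ and $c_l\to c$. The set
\[
W_{2l}=\conv\Big(U_K(c_l)\cup\big(B(v,\tfrac1{2l})\cap\fS\big)\Big)
\]
is convex and compact. Outside it the profile $R_{2l}$ prescribes $c_l$, and $u(a^K,c_l)\in W_{2l}$ for all $a^K$. Hence $R_{2l}$ approaches $W_{2l}$ against $K$. By Proposition \ref{propSplice}(a) and (\ref{hold}), almost surely $\limsup\langle q,\bx_{T_{2l}}\rangle\leq\langle q,v\rangle$ along the subsequence. The dates are deterministic and the averages are bounded, so the same holds for expectations.

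Since $\sum_iq_i\liminf_t\E\,\bx^i_t\leq\liminf_t\langle q,\E\,\bx_t\rangle$, a coalition that can be held to $v$ has no profitable deviation from $s^v$. Conversely, suppose that $K$ cannot be held to $v$. The function
\[
c\mapsto\max_{y\in U_K(c)}\min_{i\in K}(y_i-v_i)
\]
is continuous and positive on the compact set $C^{\cN\setminus K}$, so it is at least some $\eta>0$. Against any profile of memory strategies, $K$ knows the distribution $c\in C^{\cN\setminus K}$ of the next joint action of the others. Using only its additional lottery, it can give each member $i$ an expected payoff of at least $v_i+\eta$ at every stage. This proves both characterizations.
\end{proof}

We turn to players with different targets. Let $M_1,\ldots,M_N$ be nonempty compact metric spaces of labels and let $M=\prod_iM_i$. A map $M\to\fS$ is a \emph{step map} if each $M_i$ has a finite partition, into arbitrary nonempty cells, such that the map is constant on every product of cells. We call such a product a \emph{box}. Every continuous map is a uniform limit of step maps. So every pointwise limit of continuous maps $M\to\fS$ is a pointwise limit of step maps. For $g:M\to\fS$ let $F_j(m_j)$ be the set of all limits of convergent sequences $g(m^n)$ with $m^n\in M$ and $m^n_j\to m_j$.

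\begin{Theorem}\label{thNew}
Suppose that $\dim\fS\geq2$ and that for every player $j$ there are profiles $a^{j,0},a^{j,1}\in A$ that differ only in his action and satisfy $u(a^{j,0})\neq u(a^{j,1})$. For a map $g:M\to\fS$ the following are equivalent.
\begin{enumerate}[(i)]
\item There are memory strategies $s_i^{m_i}$, $m_i\in M_i$, such that under $s^m=(s_1^{m_1},\ldots,s_N^{m_N})$ we have $\bx_t\to g(m)$ almost surely, for every $m\in M$ and every initial condition.
\item The map $g$ is a pointwise limit of a sequence of step maps.
\end{enumerate}
In this case the strategies can be chosen with the following additional property. For all $m\in M$, $\emptyset\neq K\neq\cN$ and $c\in C^{\cN\setminus K}$ there is a deterministic sequence of dates, tending to infinity, along which
\begin{equation}\label{guard}
\dist\Big(\bx_t,\;\conv\Big(U_K(c)\cup\bigcup_{j\notin K}F_j(m_j)\Big)\Big)\to0\quad\mbox{almost surely,}
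\end{equation}
for every initial condition and every deviation of $K$ from $s^m$.
\end{Theorem}

\begin{proof}
Assume (i) and fix an initial condition with $t_0=1$. Then $G_t(m):=\E\,\bx_t$ tends to $g(m)$. The value $G_t(m)$ depends only on the maps from lotteries to actions that the players use at the finitely many states possible before date $t$. Such maps form a separable space when the distance is the probability of disagreement, and $G_t$ is a Lipschitz function of them. Hence there are functions $\nu_i^t:M_i\to\{1,2,\ldots\}$, with $\nu_i^1=1$, and a map $G'_t:M\to\fS$ depending only on $(\nu_i^t(m_i))_i$, such that $|G_t'-G_t|\leq1/t$. Let $t(n,m)$ be the largest $t\leq n$ such that $\nu_i^r(m_i)\leq n$ for all $i$ and all $r\leq t$. The map $m\mapsto G'_{t(n,m)}(m)$ depends only on the numbers $\min\{\nu_i^r(m_i),n+1\}$, $r\leq n$, so it is a step map. Since $t(n,m)\to\infty$ for each $m$, we obtain (ii).

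Assume (ii) and let $g_n\to g$ be step maps. We may refine the partitions of level $n$ so that their cells have diameter at most $1/n$. Let $Q_n(m)$ be the box of level $n$ that contains $m$. For each box $Q$ of level $n$ choose $\hat g_n(Q)\in g(Q)$ whose distance from the value of $g_n$ on $Q$ exceeds the infimum over $g(Q)$ by at most $1/n$. Then
\begin{equation}\label{approx}
|\hat g_n(Q_n(m))-g(m)|\leq2|g_n(m)-g(m)|+1/n\to0 .
\end{equation}

We construct families of wells $\cV_k$, independent of $m$, and profiles $R_k^m$ in which the strategy of player $i$ depends on $m_i$ only. The strategies $s_i^{m_i}$ are then obtained by splicing. We call the index $k$ a \emph{step} and the centres of the wells in $\cV_k$ the \emph{markers} of that step. The marker near which the average lies serves as a common memory.

The steps are grouped into rounds $n=1,2,\ldots$, each of finite length. Let $\ell_j$ be the line through $u(a^{j,0})$ and $u(a^{j,1})$. At the beginning of each round the markers lie outside these lines. We start with one such marker. Here and below we use that finitely many lines cannot cover a nonempty relatively open subset of $\fS$.

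In a \emph{basic step} of round $n$, the players aim at the nearest marker, with ties broken in a fixed order. The wells are $|x-z|^2/\rho^2$, one for each marker $z$. The radius $\rho\leq1/n$ is less than half the distance between any two markers. All these wells are wells of this profile, and the profile approaches the set of markers against $\emptyset$. Round $n$ has four parts.

\medskip
\emph{1. Capture.} We make one basic step with the current markers.

\medskip
\emph{2. Questions.} For each player $j$ map the binary words of a suitable fixed length onto the cells of level $n$ in $M_j$, and select one word for each cell. The \emph{answer} of player $j$ is the word selected for the cell containing $m_j$. We make one step for each player and each position in his word. Let $\nu$ be the number of these steps.

Consider a step for player $j$ and a marker $z$ of the previous step. Since $z\notin\ell_j$, the vectors $e_b=u(a^{j,b})-z$, $b=0,1$, are linearly independent. Choose a scalar product $\langle\cdot,\cdot\rangle_z$ with $|e_0|_z=|e_1|_z=1$ and $\langle e_0,e_1\rangle_z=-1/2$. Replace $z$ by the two markers $z_b=z+\rho e_b\in\fS$, with the wells
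\[
V_{z,b}(x)=\frac4{5\rho^2}|x-z_b|_z^2 ,\qquad\mbox{and put}\quad E_{z,b}=\{V_{z,b}\leq1\}.
\]
Note that $V_{z,b}(z)=4/5$. Take $\rho\in(0,1)$ so small that the sets $E_{z,0}\cup E_{z,1}$ are disjoint for distinct $z$, miss all the lines $\ell_i$, and lie in $B(z,1/(n\nu))$.

Let $b^*$ be the letter of the answer of player $j$ at the position under consideration. On $E_{z,b}\setminus E_{z,1-b}$ the players aim at $z_b$ with respect to $\langle\cdot,\cdot\rangle_z$. On $E_{z,0}\cap E_{z,1}$ they play $a^{j,b^*}$, for which only player $j$ needs to know $b^*$. Outside all these sets they play a fixed profile.

We claim that $V_{z,b^*}$ is a well of this profile. Only the points $x\in E_{z,0}\cap E_{z,1}$ need to be checked. Put $y=(x-z)/\rho$ and $e=(e_0+e_1)/2$. The parallelogram law gives
\[
2|y-e|_z^2+\tfrac32=|y-e_0|_z^2+|y-e_1|_z^2\leq\tfrac52 .
\]
Therefore $\langle y,e_b\rangle_z\leq\langle e,e_b\rangle_z+|y-e|_z\leq\frac14+\frac1{\sqrt2}<1$ for $b=0,1$, and
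\[
\langle x-z_b,\,u(a^{j,b})-z_b\rangle_z=\rho(1-\rho)\big(\langle y,e_b\rangle_z-1\big)<0 .
\]
This proves the claim.

After the $\nu$ steps, each marker $z$ descends from a marker of the capture step through a unique sequence of letters. This sequence consists of one word for each player, so it determines a box $Q(z)$ of level $n$.

\medskip
\emph{3. Transport.} We move the markers one at a time, and each keeps its box. For a marker $z$ choose a destination $y\in\fS$ within $1/n$ of $\hat g_n(Q(z))$, outside the lines $\ell_i$ and outside the lines joining $z$ to the other markers. The segment $[z,y]$ contains no other marker. Hence one radius $\rho$ is admissible for a basic step at all positions of the moving marker on this segment. Move it from $z$ to $y$ in finitely many jumps shorter than $\rho$, and make a basic step after each jump.

\medskip
\emph{4. Punishments.} We make one step for each $l=1,\ldots,n$. The markers stay in place, and the wells are those of a basic step with radius $\rho$. Player $i$ \emph{accepts} a marker $z$ if $m_i$ belongs to the $i$-th factor of $Q(z)$. On the balls $B(z,\rho)$ around the markers that he accepts, he plays his part of the basic step. Elsewhere he plays his part of the $l$-th punishment. If $Q(z)=Q_n(m)$, then everybody accepts $z$, and the well with centre $z$ is a well of this profile.

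\medskip
This completes the construction. Suppose that nobody deviates. By Proposition \ref{propSplice}, almost surely there is a capture step $k$, in some round $n_0$, such that $\bx_{T_k}$ is within $r_k$ of a marker and assertion (b) holds for all later steps. Follow this marker through the later steps, passing at each question to the descendant $z_{b^*}$. In every round $n\geq n_0$ it receives the box $Q_n(m)$. So at every step its well is a well of the current profile, and this well takes a value less than $1$ at the previous position of the marker. By (b) and induction, the trajectory stays at each step in the set $\{V\leq1\}$ of this well. Thus, during a round $n>n_0$, it stays within $4/n$ of the segment joining $\hat g_{n-1}(Q_{n-1}(m))$ to $\hat g_n(Q_n(m))$. By (\ref{approx}), $\bx_t\to g(m)$.

Finally fix $K$ and $c$. Choose punishment steps $k$, in rounds $n\to\infty$, with $K_l=K$ and $c_l\to c$. Let $W_k$ be the convex hull of $U_K(c_l)$ and of the sets $B(z,\rho)\cap\fS$, where $z$ runs over the markers accepted by at least one player $j\notin K$. Outside $W_k$ all these players use the $l$-th punishment, so $R^m_k$ approaches $W_k$ against $K$. A marker accepted by $j$ is within $1/n$ of a value $g(m')$ with $m'_j$ within $1/n$ of $m_j$. Since $\fS$ is compact, the largest distance from such a marker to $F_j(m_j)$ tends to $0$. Now (\ref{guard}) follows from Proposition \ref{propSplice}(a), along the dates $T_k$.
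\end{proof}

When the labels are points of the $\beta$-core, the coordinate $(m_j)_i$ is the payoff that player $j$ concedes to player $i$.

\begin{Corollary}\label{corNew}
Let the game satisfy the assumptions of Theorem \ref{thNew} and let $M_1=\ldots=M_N$ be a nonempty compact subset of $\cB$. Suppose that $g:M\to\fS$ is a pointwise limit of step maps and that
\begin{equation}\label{cap}
g(v,\ldots,v)=v\quad(v\in M_1),\qquad g_i(m)\leq(m_j)_i\quad(m\in M,\;i\neq j).
\end{equation}
Then there are strategies as in Theorem \ref{thNew}(i) such that $(s_1^v,\ldots,s_N^v)$ is a stable strong equilibrium with payoff $v$ for every $v\in M_1$. For $N=2$ these conditions on $g$ are also necessary.
\end{Corollary}

\begin{proof}
Let $(c,q)$ hold $K\neq\cN$ to $v$. By (\ref{cap}), $\langle q,y\rangle\leq\langle q,v\rangle$ for $y\in F_j(v)$ and $j\notin K$. So (\ref{guard}) gives $\liminf_t\langle q,\E\,\bx_t\rangle\leq\langle q,v\rangle$, and $K$ has no profitable deviation. The coalition $\cN$ has none because $v\in\cB$. For necessity when $N=2$, use Theorem \ref{thNew} and note that player $i$ obtains $g_i(m)$ by deviating to $s_i^{m_i}$ from the equilibrium with payoff $m_j$.
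\end{proof}

For the semi-cooperative strategies of \cite{pz}, two incompatible targets lead to a limit that tends to the payoff of mutual defection as the tolerances go to zero. Corollary \ref{corNew} lists all the alternatives. In the prisoner's dilemma one can take, for example, the coordinatewise minimum of the two targets. By (\ref{cap}), this is the best possible outcome for incompatible targets.

\section{Piecewise constant strategies}\label{secRegular}

We call a profile \emph{piecewise constant} if it is constant on each of finitely many semialgebraic sets that cover $\fS$. The strategies of \cite{smale} and \cite{pz} are of this kind. Such profiles suffice when the punishments of different coalitions do not conflict.

\begin{Theorem}\label{thCommon}
Let $v\in\fS$ and let $\pi$ be a profile of independent mixed actions with $u_i(\pi)<v_i$ for all $i$. Suppose that for every nonempty $K$ there is $q^K$ such that $(\pi^{\cN\setminus K},q^K)$ holds $K$ to $v$. Then $v$ is the payoff of a piecewise constant stable strong equilibrium. Moreover, under every deviation of $K$ from it,
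\[
\limsup_{t\to\infty}\langle q^K,\bx_t\rangle\leq\langle q^K,v\rangle\quad\mbox{almost surely.}
\]
\end{Theorem}

\begin{proof}
Put $p=u(\pi)$ and write $x=v+h(p-v)+w$ with $h\in\R$ and $w\perp p-v$. Let $\lambda=\min_i(v_i-p_i)$, let $H\geq1$ be the maximum of $h$ on $\fS$, and put
\[
V(x)=|w|^2+\eta h^4,\qquad\eta=\frac{\lambda^2}{4H}.
\]
This is a convex polynomial that vanishes only at $v$. If $x_i\leq v_i$ for all $i$, let the players choose the first profile $a$ that minimizes $\langle\nabla V(x),u(a)\rangle$. Otherwise let them play $\pi$. This profile is piecewise constant.

In the first case convexity gives $\langle\nabla V(x),u(a)-x\rangle\leq\langle\nabla V(x),v-x\rangle\leq-V(x)$. In the second case $h(v_i-p_i)<w_i$ for some $i$. Hence $h\leq|w|/\lambda$ and $h^3\leq H|w|^2/\lambda^2$, so
\[
\langle\nabla V(x),p-x\rangle=-2|w|^2+4\eta h^3-4\eta h^4\leq-V(x).
\]
Thus for some constant $C$
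\begin{equation}\label{super}
\E\big(V(\bx_{t+1})\mid\cF_t\big)\leq\Big(1-\frac1{t+1}\Big)V(\bx_t)+\frac C{t^2}.
\end{equation}
It follows that $V(\bx_t)+\sum_{s\geq t}Cs^{-2}$ is a nonnegative supermartingale and that $\sum_t\E V(\bx_t)/(t+1)<\infty$. So $V(\bx_t)$ converges almost surely, and its limit is $0$.

Now let $K$ deviate. If $\langle q^K,\bx_t-v\rangle>0$, the other players use $\pi$. By (\ref{hold}), the function $\max\{0,\langle q^K,x-v\rangle\}^2$ therefore satisfies an inequality of the form (\ref{super}), and it tends to $0$ along the trajectory.
\end{proof}

In a two-player game, the theorem applies to every strictly individually rational $v\in\cB$: let each $\pi_i$ be a minmax action against the opponent. It also applies to $N$-player games in which each player $j$ has an action $a_j^-$ that minimizes the payoff of every other player, whatever the remaining actions are. Defection in the $n$-person dilemma is an example. If $(c,q)$ holds $K$ to $v$ in such a game, then $c$ can be replaced by $(a^-_j)_{j\notin K}$. So every $v\in\cB$ with $v_i>u_i(a^-)$ for all $i$ is covered.

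With three players and conflicting punishments the situation changes.

\begin{Theorem}\label{thWild}
There is a nonempty open set of three-player games with the following property, in both models of randomization. Each of these games has a strictly individually rational payoff $v\in\cB$ and a nonempty set $O\subset\fS$, open in $\R^3$, such that in every stable strong equilibrium with payoff $v$ the mixed action of player 3 is discontinuous at every point of $O$. In particular, no such equilibrium is continuous or piecewise constant.
\end{Theorem}

\begin{proof}
Players 2 and 3 vote yes or no. Player 1 either abstains, or votes and also chooses $\omega\in\{-1,1\}^3$. Let $a^*$ be the profile (abstain, yes, yes). Put $u(a^*)=(0,0,0)$, and put $u=(-1,-1,-1)$ at the other profiles in which player 1 abstains. Suppose that player 1 votes. Let $\sigma=1$ if player 3 votes yes or if both players 1 and 2 do, and let $\sigma=-1$ otherwise. The payoff is then
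\[
\Phi(7\sigma+\omega_1,\omega_2,\omega_3),\qquad\mbox{where}\quad\Phi(\zeta)=(4+\zeta_2+\zeta_1,\;4+\zeta_2-\zeta_1,\;\zeta_3-2).
\]
We consider all games whose payoffs differ from these by less than $1/10$ in each coordinate, and we put $v=u(a^*)$ in each of them.

In the unperturbed game we have, at all profiles other than $a^*$: $u_3\leq-1$; $u_2\leq-1$ if player 3 votes yes; and $u_1\leq-1$ if players 2 and 3 vote no. In each of the games considered, these three facts hold to $v$, respectively, every coalition containing player 3, the coalitions $\{2\}$ and $\{1,2\}$, and the coalition $\{1\}$. So $v\in\cB$. The opponents of any single player can also exclude $a^*$ while punishing him, so $v$ is strictly individually rational.

We use the coordinates $\zeta(x)=\Phi^{-1}(x)$. In these coordinates the perturbation is also smaller than $1/10$. Let $O=\{|\zeta|_\infty<1/10\}$. This set lies in the convex hull of the eight payoff vectors whose coordinates are close to $(\pm8,\pm1,\pm1)$, so $O\subset\fS$.

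Take any profile of memory strategies and let $p(x)$ be the probability that player 3 votes yes at $x$. Suppose that $p$ is continuous at $z\in O$, and put $\zeta^*=\zeta(z)$. Choose $\delta\in(0,1/10)$ such that $|p(x)-p(z)|\leq1/30$ on the cube $I=\{|\zeta-\zeta^*|_\infty\leq\delta\}$. Start at a large date $t_0$ from any state with $|\zeta-\zeta^*|_\infty\leq\delta/4$. Such initial conditions are produced by actual histories. In both deviations below, player 1 always votes, and he chooses $\omega_k=1$ if $\zeta_k(\bx_t)\leq\zeta_k^*$ and $\omega_k=-1$ otherwise. We call
\[
b_k=\E\big(\zeta_k(u(a_t))-\zeta_k(\bx_t)\mid\cF_t\big)
\]
the drift of the $k$-th coordinate. For $k=2,3$ it has the sign of $\omega_k$ as long as $|\zeta_k(\bx_t)-\zeta_k^*|\leq\delta$, because then $|b_k-\omega_k|\leq3/10$. On $I$ we also have
\begin{equation}\label{b1}
|b_1-\omega_1-7\,\E(\sigma\mid\cF_t)|\leq3/10 .
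\end{equation}

The increment of $\zeta_k(\bx_t)$ is $b_k/(t+1)$ plus a martingale difference of size $O(1/t)$. By Kolmogorov's inequality, with probability $1-O(1/t_0)$ all partial sums of these differences are at most $\delta/4$ in absolute value. For large $t_0$ each increment is also at most $\delta/4$. On this event, a coordinate cannot get further than $3\delta/4$ from $\zeta_k^*$ during a period in which it stays on one side of $\zeta^*_k$, having started or just arrived there, and its drift points back to $\zeta_k^*$.

\emph{Case $p(z)\leq1/2$.} Choose $r\in[0,1]$ with $p(z)+(1-p(z))r=1/2$. Using their additional lottery, players 1 and 2 both vote yes with probability $r$, and otherwise both vote no. On $I$ we get $|\E(\sigma\mid\cF_t)|\leq1/15$. Since $7/15+3/10<1$, (\ref{b1}) shows that $b_1$ has the sign of $\omega_1$. So, on the event above, the trajectory never leaves $I$. There $x_1,x_2\geq3.6$.

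\emph{Case $p(z)>1/2$.} Player 1 deviates alone and votes no. Then $\sigma$ is decided by player 3, and $\E(\sigma\mid\cF_t)\geq-1/15$ on $I$. By (\ref{b1}), $b_1>0$ at the points of $I$ with $\zeta_1\leq\zeta_1^*$. So, on the event above, $\zeta_2$ and $\zeta_3$ stay within $\delta$ of $\zeta_2^*$ and $\zeta_3^*$, and $\zeta_1$ stays above $\zeta_1^*-\delta$. Hence $\bx^1_t\geq3.6$ for all $t$.

In both cases, for large $t_0$ every deviator $i$ has $\E\,\bx_t^i\geq3>v_i$ at all dates. The profile is therefore not a stable strong equilibrium with payoff $v$.
\end{proof}

By Theorem \ref{thAumann}, stable strong equilibria with payoff $v$ do exist in all these games.

\begin{Remark}
Theorem \ref{thAumann} fails for the payoffs $\E\limsup_t\bx^i_t$. Take the unperturbed game above and suppose that some profile with payoff $v=0$ is a strong equilibrium for this criterion from every initial condition. Let player 1 always vote no and choose $\omega=(1,1,1)$, while the others conform. Then $\E(\limsup_t\bx_t^1\mid\cF_s)\leq0$ for all $s$, so $\limsup_t\bx^1_t\leq0$ almost surely by martingale convergence. Thus, from any initial condition, players 1 and 2 can play in this way until $\bx^1_t\leq1$. Then they both vote yes, with the same $\omega$, until $\bx^1_t\geq5$, and they repeat the cycle. Since $u_1+u_2=10$ at every stage, $(5,5)$ is almost surely a limit point of $(\bx_t^1,\bx_t^2)$. Both players gain, which is a contradiction.
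\end{Remark}

\begin{thebibliography}{99}
\bibitem{akin} E. Akin, Good strategies for the Iterated Prisoner's Dilemma: Smale vs.\ Markov, \emph{J. Dyn. Games} 4 (2017), 217--253.
\bibitem{apz} E. Akin, S. Plaskacz, J. Zwierzchowska, Smale strategies for the $n$-person Iterated Prisoner's Dilemma, arXiv:1802.03829.
\bibitem{aumann59} R. J. Aumann, Acceptable points in general cooperative $n$-person games, in: \emph{Contributions to the Theory of Games IV}, Ann. of Math. Studies 40, Princeton, 1959, 287--324.
\bibitem{aumann61} R. J. Aumann, The core of a cooperative game without side payments, \emph{Trans. Amer. Math. Soc.} 98 (1961), 539--552.
\bibitem{as} R. J. Aumann, L. S. Shapley, Long-term competition -- a game-theoretic analysis, in: \emph{Essays in Game Theory}, Springer, 1994, 1--15.
\bibitem{bcs} M. Barlo, G. Carmona, H. Sabourian, Bounded memory Folk Theorem, \emph{J. Econom. Theory} 163 (2016), 728--774.
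\bibitem{bbh} K. Behrstock, M. Bena\"im, M. W. Hirsch, Smale strategies for network prisoner's dilemma games, \emph{J. Dyn. Games} 2 (2015), 141--155.
\bibitem{blackwell} D. Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.} 6 (1956), 1--8.
\bibitem{kpz} T. Kufel, S. Plaskacz, J. Zwierzchowska, Strong and safe Nash equilibrium in some repeated 3-player games, arXiv:1711.10929.
\bibitem{pz} S. Plaskacz, J. Zwierzchowska, Dynamical systems associated to the $\beta$-core in the repeated prisoner's dilemma, arXiv:1711.10923.
\bibitem{rubinstein} A. Rubinstein, Strong perfect equilibrium in supergames, \emph{Internat. J. Game Theory} 9 (1980), 1--12.
\bibitem{smale} S. Smale, The prisoner's dilemma and dynamical systems associated to non-cooperative games, \emph{Econometrica} 48 (1980), 1617--1634.
\bibitem{tomala} T. Tomala, Nash equilibria of repeated games with observable payoff vectors, \emph{Games Econom. Behav.} 28 (1999), 310--324.
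\end{thebibliography}

\end{document}
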